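\documentclass[twoside,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\pn}[1]{\|#1\|_{\times}}

\title{Deterministic Kernel Quadrature of Polynomial Size with Signed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Quadrature formulas can take the place of random features in the spectral approximation of kernel matrices, but a tensor product formula in $q$ dimensions has $n^q$ nodes.
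We prove that the exponential cost disappears if weights of both signs are allowed.
For every fixed $\theta>0$, a deterministic polynomial time algorithm selects and reweights $(qn)^{O_\theta(1)}\epsilon^{-2-\theta}$ nodes of a tensor product of probability rules, so that the integral of every product of univariate functions bounded by $1$ changes by at most $\epsilon$.
For the Gaussian kernel on a fixed cube, we obtain uniform error $\epsilon$ with $q^{O_\theta(1)}\epsilon^{-2-\theta}$ nodes, and by a second formula with $q^{1+\theta}\epsilon^{-O_\theta(1)}$ nodes.
Neither of the exponents $2$ and $1$ can be lowered by any feature map.
The second bound also holds on the unit sphere for the neural kernels of the step function and of all Lipschitz activations, suitably normalized.
The formulas do not depend on the data, and they control the eigenvalues of every Gram matrix.
\end{abstract}
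\maketitle

\section{Introduction}
Many kernels used in machine learning are averages over a family of features,
\begin{equation}\label{eq:kernel}
K(x,y)=\int_\WW G(w,x)\overline{G(w,y)}\,d\mu^*(w),\qquad x,y\in\XX .
\end{equation}
If $\mu^*$ is replaced by a measure $\nu$ with $N$ nodes, the Gram matrix $\KK$ of $M$ data points is replaced by a matrix $\widehat\KK$ of rank at most $N$, and kernel ridge regression reduces to a linear system of order $N$. The substitution is justified when
\begin{equation}\label{eq:goal}
(1-\Delta)(\KK+\lambda\II)\ll\widehat\KK+\lambda\II\ll(1+\Delta)(\KK+\lambda\II),
\end{equation}
where $\ll$ denotes the positive semi-definite order.

The usual choice of $\nu$ is a random sample. Cloninger, Le Gia and Mhaskar \cite{CLM} argue for using a quadrature measure instead, and they bound the resulting spectral error in terms of the approximation properties of $G$ and the total variation $|\nu|$. For the Gaussian kernel on $[-\tau,\tau]^q$ they use the tensor Gauss--Hermite rule with $n^q$ nodes. They observe that each feature vector can then be stored in factored form with $qn$ numbers. The number of features, and hence the order of the linear system, is still exponential in $q$.

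Small formulas do exist. A random sample of size $q\epsilon^{-2}$, up to a logarithmic factor, approximates this kernel uniformly within $\epsilon$ with high probability \cite{RR}. However, the proof neither identifies a good sample nor gives an efficient way to verify one. Whether quadrature can replace sampling in high dimension therefore depends on the following question.
\begin{quote}
\emph{Can a formula with uniform error $\epsilon$ be constructed deterministically, without seeing the data, in time polynomial in both $q$ and $1/\epsilon$?}
\end{quote}
We show that it can, provided that \textbf{signed weights} are admitted, as they are in the theory of \cite{CLM} and in sparse grids. The construction needs only the factored form of the features. It uses no smoothness.

\subsection{Related work}

\paragraph{\bf Random features.}
Random Fourier features were introduced by Rahimi and Recht \cite{RR}. Avron et al.\ \cite{AKM} studied the condition \eqref{eq:goal} for them, and Bach \cite{Bach} related them to kernel quadrature. Those guarantees are probabilistic.

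\paragraph{\bf Deterministic feature maps.}
Dao, De Sa and R\'e \cite{DDR} analyzed dense and sparse grids, and quasi-Monte Carlo features are studied in \cite{ASYM,HH}. These methods improve on the Monte Carlo rate when $q$ is fixed. Their bounds are not polynomial in $q$ and $1/\epsilon$ jointly.

\paragraph{\bf Pseudorandom generators.}
The strongest earlier results on our question come from complexity theory. Gopalan, Kane and Meka \cite{GKM} integrate all products of bounded univariate functions on an $n^q$ grid using $\exp(O(L\log^2L))$ nodes, where $L=\log(qn/\epsilon)$. Kothari and Meka \cite{KM} reproduce the one-dimensional marginals of the Gaussian measure with $q^{O(1)}\epsilon^{-O(\log\log(1/\epsilon))}$ nodes. The problem for indicator functions of boxes goes back to \cite{EGLNV}; see \cite{HNWW} for existence and \cite{GY} for a nearly polynomial construction. These constructions have equal weights and superpolynomial size. To our knowledge, no polynomial construction was known for any of these three problems, even with signed weights.

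\paragraph{\bf Signed weights.}
Weighted generators were introduced in \cite{BCG}. Their error can be reduced by Richardson iteration \cite{CDRST,PV,Hoza}, and Cheng and Wu \cite{CW} combine this with recursive reductions of length and alphabet. These works treat general branching programs, and their bounds are superpolynomial in $q$. We borrow the correction identity from them, the expander product from \cite{INW}, and the alphabet and dimension reductions, in simplified form, from \cite{NZ,GKM}. The new step is a recursion which \emph{cubes the dimension each time it squares the error}. Both the cost and the growth of the weights then add up geometrically. The optimal power of $\epsilon$ comes from applying Smolyak's combination \cite{Smolyak} to walks on an expander. The optimal power of $q$ uses an embedding of Indyk \cite{Indyk}.

\subsection{Contributions}
Fix $\theta>0$. All the formulas below are deterministic, have signed weights, and are computed in polynomial time. The constant $C$ depends only on $\theta$.
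\begin{enumerate}
\item \textbf{Compression of tensor product formulas.} A product of $q$ probability rules with $n$ nodes each can be replaced by a rule on $(qn)^C\epsilon^{-2-\theta}$ of its nodes, with error $\epsilon$ on all products of univariate functions bounded by $1$. This gives spectral bounds for bounded factored feature maps on every dataset (Theorem~\ref{theo:main}).
\item \textbf{Optimal exponents for the Gaussian kernel.} On a fixed cube, uniform error $\epsilon$ is attained by one formula with $O(q^C\epsilon^{-2-\theta})$ nodes and by another with $O(q^{1+\theta}\epsilon^{-C})$ nodes (Theorem~\ref{theo:gauss}). The exponents $2$ and $1$ are best possible (Proposition~\ref{prop:lower}).
\item \textbf{Non-smooth features.} On the unit sphere of $\RR^q$, a single formula with $q^{1+\theta}\epsilon^{-C}$ nodes serves the step function, the ReLU, and every $1$-Lipschitz activation $g$ with $|g(0)|\le1$ (Theorem~\ref{theo:neural}).
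\end{enumerate}
The constant $C$ given by our proof is large, so these are results on complexity, and we make no claim about practical performance.

Section~\ref{sec:main} contains the main theorem and its proof. Fourier features are treated in Section~\ref{sec:fourier}, and neural kernels on the sphere in Section~\ref{sec:sphere}.

\section{Main results}\label{sec:main}
\subsection{Set up}
Write $[n]=\{1,\dots,n\}$. A \emph{product test} on a product of $q$ finite sets is a function
\[
f(w)=\prod_{i=1}^qf_i(w_i),\qquad\text{with $f_i$ complex valued and }|f_i|\le1 .
\]
For a real signed measure $\nu$, let $|\nu|$ be its total variation, and let
\[
\pn{\nu}=\sup\Big\{\Big|\int f\,d\nu\Big|: f\text{ is a product test}\Big\}.
\]
We have $\pn{\nu}\le|\nu|$ and $\pn{\nu\otimes\nu'}=\pn{\nu}\pn{\nu'}$. This norm does not increase when we take a marginal, or when we apply a map to each coordinate separately. We often use the inequality
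\begin{equation}\label{eq:prod}
\Big|\prod_ia_i-\prod_ib_i\Big|\le\sum_i|a_i-b_i|,\qquad |a_i|,|b_i|\le1 .
\end{equation}

We call the representation \eqref{eq:kernel} \emph{factored} if $\WW=\WW_1\times\dots\times\WW_q$, $\mu^*$ is a product of probability measures $\mu_i^*$, and $G(w,x)=\prod_iG_i(w_i,x)$ with $|G_i|\le1$. The set $\XX$ is arbitrary. We write $K(\nu;x,y)$ for the integral in \eqref{eq:kernel} with $\nu$ in place of $\mu^*$. A probability measure $p_i$ on $n$ points of $\WW_i$ is identified with a probability vector on $[n]$. We say that $p_1,\dots,p_q$ are \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:univariate}
\Big|\int_{\WW_i}G_i(w,x)\overline{G_i(w,y)}\,d(p_i-\mu_i^*)(w)\Big|\le\frac{\epsilon}{q},\qquad x,y\in\XX,\ i\in[q].
\end{equation}
Numerical inputs of algorithms are rational, and running times are also allowed to be polynomial in their bit length. The value of $C$ may change from one occurrence to the next.

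\subsection{Main theorem}
\begin{theorem}\label{theo:main}
For every $\theta>0$ there are a constant $C$ and a deterministic algorithm with the following property. Given $q,n\ge2$, $\epsilon\in(0,1/2)$ and probability vectors $p_1,\dots,p_q$ on $[n]$, it computes, in time polynomial in $q$, $n$ and $1/\epsilon$, a signed measure $\nu$ on $[n]^q$ with
\begin{equation}\label{eq:main}
\pn{\nu-p_1\otimes\dots\otimes p_q}\le\epsilon,\qquad
\#\supp(\nu)\le(qn)^C\epsilon^{-2-\theta},\qquad
|\nu|\le(qn)^C\epsilon^{-\theta}.
\end{equation}
Suppose also that the $p_i$ are $\epsilon$-accurate for a factored representation of $K$. Then $|K(x,y)-K(\nu;x,y)|\le2\epsilon$ on $\XX\times\XX$. For every $M$ and all $x_1,\dots,x_M\in\XX$, the eigenvalues of $\KK=[K(x_k,x_j)]$ and $\widehat\KK=[K(\nu;x_k,x_j)]$, taken in decreasing order, satisfy
\begin{equation}\label{eq:eig}
\Big(\sum_{k=1}^M|\lambda_k-\widehat\lambda_k|^2\Big)^{1/2}\le2M\epsilon,
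\end{equation}
and \eqref{eq:goal} holds for all $\Delta,\lambda>0$ with $\Delta\lambda\ge2M\epsilon$.
\end{theorem}

In particular, for $\lambda=\eta M$ the condition \eqref{eq:goal} is met on all datasets at once by taking $\epsilon=\Delta\eta/2$. The number of nodes is then independent of $M$.

The proof requires several lemmas, for which we store measures in a special form. Let $\Omega_b=\{0,1\}^b$. A \emph{list} with $s$ \emph{bits} and \emph{height} $H\ge1$ is a measure written as
\[
\nu=2^{-s}\sum_{\sigma\in\Omega_s}c(\sigma)\,\delta_{w(\sigma)},\qquad |c(\sigma)|\le H .
\]
We may increase $s$ by adding bits that are ignored. The \emph{error} of a measure on $\Omega_b^q$ is its distance in $\pn{\cdot}$ from the uniform probability measure. Each operation on lists below takes time polynomial in the size of its input and output tables.

The only external result needed for Theorem~\ref{theo:main} is the following consequence of \cite[Theorem~1.3]{AlonExp}. Here $\Pi$ is the orthogonal projection onto the constant functions.

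\begin{prop}\label{prop:expander}
Fix $d\ge16$. For all sufficiently large $s$ one can construct, in time polynomial in $2^s$, a $d$-regular graph on $\Omega_s$ whose random walk operator satisfies $\|\PP-\Pi\|\le2/\sqrt d$.
\end{prop}

For $d=16$, let $\Gamma_t(\sigma,y)$ be the end point of the walk of $t$ steps from $\sigma$ whose edges are specified by $y\in\Omega_{4t}$. Since $\|\PP^t-\Pi\|\le2^{-t}$, independent uniform $\sigma$ and $y$ satisfy
\begin{equation}\label{eq:mixing}
\big|\EE\,[g(\sigma)g'(\Gamma_t(\sigma,y))]-\EE g\;\EE g'\big|\le2^{-t}\|g\|_\infty\|g'\|_\infty .
\end{equation}
In the next two lemmas, the integer $\ell$ exceeds a suitable absolute constant. The first lemma increases the number of points in each coordinate.

\begin{lemma}\label{lemma:alphabet}
Let $q\le2^\ell$ and $b\ge8\ell$. A list on $\Omega_{8\ell}^q$ with $s$ bits and error at most $\delta$ can be converted into a list on $\Omega_b^q$ of the same height, with $s+b$ bits and error at most $\delta+2^{-\ell}$.
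\end{lemma}
\begin{proof}
To $(v,\sigma)\in\Omega_b\times\Omega_s$ assign the coefficient $c(\sigma)$ and the node $(\Gamma_{2\ell}(v,w_i(\sigma)))_{i\le q}$. Let $f$ be a product test on $\Omega_b^q$. For fixed $v$, the functions $f_i(\Gamma_{2\ell}(v,\cdot))$ form a product test on $\Omega_{8\ell}^q$. Hence the weighted average over $\sigma$ is within $\delta$ of $\prod_i\PP^{2\ell}f_i(v)$. By \eqref{eq:prod},
\[
\EE_v\Big|\prod_i\PP^{2\ell}f_i(v)-\prod_i\EE f_i\Big|\le\sum_i\big(\EE\,|(\PP^{2\ell}-\Pi)f_i|^2\big)^{1/2}\le q\,2^{-2\ell}\le2^{-\ell}. \qedhere
\]
\end{proof}

The second lemma increases the number of coordinates.

\begin{lemma}\label{lemma:dimension}
Let $m=2^a$ and $r$ be powers of $2$, with $a\le\ell$ and $\max(r,2\ell)\le m^{1/5}$. A list on $\Omega_{8\ell}^m$ with $s$ bits and error at most $\delta$ can be converted into a list on $\Omega_{8\ell}^{rm}$ of the same height, with $s+O(\ell^2/a)$ bits and error at most $\delta+2\cdot2^{-\ell}$.
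\end{lemma}
\begin{proof}
Put $k=\lceil10\ell/a\rceil$. Recall that the values at distinct points of a uniformly random polynomial of degree less than $k$ over a finite field are uniform and $k$-wise independent.

We first define a random \emph{column} $Y\in\Omega_{8\ell}^r$. Take $r$ uniform, $k$-wise independent elements of $\Omega_{8\ell}$. Choose one position uniformly at random, and replace its entry by a new independent uniform element. The entries of $Y$ are still uniform and $k$-wise independent. The column is a function of $b=8\ell(k+1)+\log_2r$ uniform bits.

Index the $rm$ coordinates by the pairs $(i,j)\in[r]\times\mathbb F_m$. Choose uniform, $k$-wise independent shifts $h_1,\dots,h_r\in\mathbb F_m$, using $ka$ bits. For each $h$, the sets $B_j=\{(i,j+h_i):i\in[r]\}$, $j\in\mathbb F_m$, partition the coordinates. Let $\Phi_h:\Omega_b^m\to\Omega_{8\ell}^{rm}$ fill $B_j$ with the column determined by its $j$-th argument.

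Use Lemma~\ref{lemma:alphabet} to convert the given list into a list on $\Omega_b^m$, take its image under $\Phi_h$, and average over $h$. This adds $b+ka=O(\ell^2/a)$ bits and preserves the height.

Let $f=\prod f_{ij}$ be a product test and $\mu_{ij}=\EE f_{ij}$. For each $h$, the function $f\circ\Phi_h$ is a product test on $\Omega_b^m$. Denote the mean of its $j$-th factor by $\widetilde\mu_j(h)$. The integral of $f$ against the new list is within $\delta+2^{-\ell}$ of $\EE_h\prod_j\widetilde\mu_j(h)$. It remains to prove that
\begin{equation}\label{eq:columns}
\Big|\EE_h\prod_j\widetilde\mu_j(h)-\prod_{i,j}\mu_{ij}\Big|\le2^{-\ell}.
\end{equation}
We distinguish two cases according to the size of $V=\sum_{i,j}(1-|\mu_{ij}|)$.

Suppose that $V\ge r\ell$. Conditioning on the replaced position in a column, and averaging first over the new entry, gives
\[
|\widetilde\mu_j(h)|\le\frac1r\sum_{e\in B_j}|\mu_e|\le\exp\Big(-\frac1r\sum_{e\in B_j}(1-|\mu_e|)\Big).
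\]
Both products in \eqref{eq:columns} therefore have modulus at most $e^{-V/r}\le e^{-\ell}$. Since $2e^{-\ell}\le2^{-\ell}$ for $\ell\ge3$, this proves \eqref{eq:columns}.

Suppose that $V<r\ell$. Put $\xi_e=f_e-\mu_e$ and $d_e=\EE|\xi_e|$. Then $d_e^2\le1-|\mu_e|^2\le2(1-|\mu_e|)$, so that
\begin{equation}\label{eq:small}
\frac1m\sum_ed_e\le\frac{\sqrt{2rmV}}{m}\le r\sqrt{2\ell/m}\le m^{-1/5}.
\end{equation}
Fix $h$ and $j$, evaluate the $\xi_e$, $e\in B_j$, on a random column, and let $F(t)=\prod_{e\in B_j}(\mu_e+t\xi_e)$. For $0\le t\le1$ each factor has modulus at most $1$, and hence
\[
\frac{|F^{(k)}(t)|}{k!}\le\sum_{S\subset B_j,\ \#S=k}\ \prod_{e\in S}|\xi_e| .
\]
By $k$-wise independence, $F'(0),\dots,F^{(k-1)}(0)$ have mean zero, and Taylor's formula yields
\[
\Big|\widetilde\mu_j(h)-\prod_{e\in B_j}\mu_e\Big|=|\EE F(1)-F(0)|\le\sum_{S\subset[r],\ \#S=k}\ \prod_{i\in S}d_{i,j+h_i}.
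\]
The shifts are also $k$-wise independent, so the mean over $h$ of the right-hand side is at most $(m^{-1}\sum_ed_e)^k$. By \eqref{eq:prod} and \eqref{eq:small}, the left-hand side of \eqref{eq:columns} is at most $m^{1-k/5}\le2^{a-2\ell}\le2^{-\ell}$.
\end{proof}

The third lemma reduces the error, and it is here that negative weights enter. It is the Richardson identity of \cite{CDRST,PV,Hoza}, written for measures.

\begin{lemma}\label{lemma:correct}
Let $p=p_1\otimes\dots\otimes p_q$ be a product of probability measures, let $\pn{\nu-p}\le\delta$, and let $k\ge2$. There is an explicit measure $T_k\nu$ with
\[
\pn{T_k\nu-p}\le(2q\delta)^k
\]
which is a sum of at most $(2q+1)^{k-1}$ terms. One term is $\nu$. Each term is, up to sign, a tensor product of at most $k$ marginals of $\nu$ and at most $k-1$ of the measures $p_i$.
\end{lemma}
\begin{proof}
For an interval $I\subset[q]$, let $\nu_I$ and $p_I$ be the marginals on the coordinates in $I$, with the convention $\nu_\emptyset=p_\emptyset=1$. If $I$ has first element $i$, put
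\[
D_I=p_i\otimes\nu_{I\setminus\{i\}}-\nu_I .
\]
Both terms are within $\delta$ of $p_I$, so $\pn{D_I}\le2\delta$. By telescoping,
\begin{equation}\label{eq:telescope}
p_{[1,j]}=\nu_{[1,j]}+\sum_{i=1}^jp_{[1,i-1]}\otimes D_{[i,j]},\qquad0\le j\le q .
\end{equation}
Let $\mathcal I_t$ be the set of partitions of $[q]$ into consecutive intervals $I_0,\dots,I_t$, of which only $I_0$ may be empty. It has $\binom qt$ elements. Define
\[
T_k\nu=\sum_{t=0}^{k-1}\sum_{\mathcal I_t}\nu_{I_0}\otimes D_{I_1}\otimes\dots\otimes D_{I_t}.
\]
Applying \eqref{eq:telescope} $k$ times gives $p-T_k\nu=\sum_{\mathcal I_k}p_{I_0}\otimes D_{I_1}\otimes\dots\otimes D_{I_k}$, whose norm is at most $\binom qk(2\delta)^k$. Expanding the differences in $T_k\nu$ gives $\sum_{t<k}\binom qt2^t\le(2q+1)^{k-1}$ terms of the stated form.
\end{proof}

Suppose now that $\nu$ is a list with $s$ bits and height $H$. Each term of $T_k\nu$ is an average over $(\sigma_1,\dots,\sigma_k)\in\Omega_s^k$, where each marginal of $\nu$ has its own index and the remaining indices are ignored. Integrate a product test against the term at fixed indices. The result has the form $\prod_jg_j(\sigma_j)$ with $|g_j|\le H$. We record the consequence:
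\begin{equation}\label{eq:replace}
\parbox{0.82\textwidth}{replacing the uniform measure on $\Omega_s^k$ by a measure of error at most $\gamma$ changes each term by at most $H^k\gamma$ in the norm $\pn{\cdot}$.}
\end{equation}

We can now carry out the recursion on which the theorem rests.

\begin{prop}\label{prop:core}
There is an absolute constant $c_0$ with the following property. Let $A\ge5$ and $J\ge J_0(A)$ be integers, and let $Q=2^{5\cdot6^J}$. In time $Q^{O(A^2)}$ one can construct a list on $[Q^{8A}]^Q$ with height $Q^3$, with at most $c_0A^2\log_2Q$ bits, and with error at most $Q^{3-A}$.
\end{prop}
\begin{proof}
For $0\le j\le J$ put
\[
a_j=5\cdot2^J3^j,\qquad q_j=2^{a_j},\qquad\ell_j=5A\cdot3^J2^j .
\]
Thus $q_{j+1}=q_j^3$, $\ell_{j+1}=2\ell_j$, $\ell_j\ge a_j$, $q_J=Q$ and $2^{\ell_J}=Q^A$. For $J$ large we also have
\begin{equation}\label{eq:room}
2\ell_J=10A\cdot6^J\le2^{2^J}=q_0^{1/5}.
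\end{equation}
We construct lists $\nu_j$ on $\Omega_{8\ell_j}^{q_j}$ with
\begin{equation}\label{eq:invariant}
\text{height }q_j^3\qquad\text{and}\qquad\text{error at most }q_j^3\,2^{-\ell_j}.
\end{equation}

To obtain $\nu_0$, start from the uniform measure on one coordinate, which is a list with $8\ell_0$ bits. Double the dimension $a_0$ times, each time replacing the nodes $w(\sigma)$ by the nodes $(w(\sigma),w(\Gamma_{2\ell_0}(\sigma,y)))$. All coefficients remain equal to $1$. By \eqref{eq:prod} and \eqref{eq:mixing}, a doubling turns error $e$ into error at most $2e+2^{-2\ell_0}$. The final error is at most $2^{a_0-2\ell_0}\le2^{-\ell_0}$. The number of bits is $8\ell_0(a_0+1)=O(A6^J)$.

Given $\nu_j$ with $j<J$, write $q=q_j$ and $\ell=\ell_j$. We obtain $\nu_{j+1}$ in three steps.

\emph{Step 1.} Lemma~\ref{lemma:alphabet} gives a list $\nu$ on $\Omega_{16\ell}^q$ with height $q^3$ and error at most $\delta=2q^32^{-\ell}$. Let $s$ be its number of bits.

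\emph{Step 2.} Form $T_2\nu$. In its terms other than $\nu$, of which there are at most $2q$, replace the pair $(\sigma_1,\sigma_2)$ by $(\sigma,\Gamma_{2\ell}(\sigma,y))$. By Lemma~\ref{lemma:correct}, \eqref{eq:mixing} and \eqref{eq:replace}, the resulting measure has error at most
\[
(2q\delta)^2+2q\cdot q^6\,2^{-2\ell}=(16q^8+2q^7)\,2^{-2\ell}.
\]
Each term is a list of height $q^6$ with $s+8\ell+16\ell$ bits, where the last $16\ell$ bits supply the factor $p_i$. We use $\log_2(4q)$ further bits to select a term, give the unused selections the coefficient $0$, and multiply all coefficients by $4q$. This writes the sum as one list of height $4q^7$.

\emph{Step 3.} Apply Lemma~\ref{lemma:dimension} ten times, with $r=q^{1/5}$ and with $2\ell$ in place of $\ell$. Its hypotheses hold by \eqref{eq:room} and because $a_{j+1}\le\ell_{j+1}$. The dimension becomes $q^3$, the height is unchanged, and the error grows by at most $20\cdot2^{-2\ell}$.

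Since $q\ge32$, both $4q^7$ and $16q^8+2q^7+20$ are at most $q^9=q_{j+1}^3$. This proves \eqref{eq:invariant} for $j+1$.

The three steps add $O(\ell_j^2/a_j)$ bits. The numbers $\ell_j^2/a_j$ form a geometric progression with ratio $4/3$. Hence $\nu_J$ has $O(A6^J)+O(\ell_J^2/a_J)=O(A^2\log Q)$ bits. All coefficients are integers, and all tables have size $Q^{O(A^2)}$, which gives the running time.
\end{proof}

Proposition~\ref{prop:core} already yields formulas of polynomial size. To reach the exponent $2$, we need an economical measure to use in \eqref{eq:replace} when $k$ is a large constant.

\begin{lemma}\label{lemma:walk}
Fix $k\ge2$ and $\theta>0$. For all sufficiently large $s$ and all $\gamma\in(0,1)$, one can construct in time polynomial in $2^s/\gamma$ a signed measure $\omega$ on $\Omega_s^k$ with error at most $\gamma$ and
\[
\#\supp(\omega)\le C\,2^s\gamma^{-2-\theta},\qquad|\omega|\le C\gamma^{-\theta},\qquad C=C(k,\theta).
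\]
\end{lemma}
\begin{proof}
Fix $d$ so large that $\rho=4/\sqrt d$ satisfies $\rho<1$ and $d\le\rho^{-2-\theta/2}$, and take $\PP$ from Proposition~\ref{prop:expander}. Put $S_0=\PP$ and $S_t=\PP^{t+1}-\PP^t$ for $t\ge1$. Then $\Pi=\sum_{t\ge0}S_t$ and $\|S_t\|\le2(\rho/2)^t$. Regard functions $g_1,\dots,g_k$ on $\Omega_s$, bounded by $1$, as multiplication operators. We have
\[
\prod_{j=1}^k\EE g_j=\EE\big[g_1\Pi g_2\Pi\cdots\Pi g_k\mathbf 1\big]=\sum_{t_1,\dots,t_{k-1}\ge0}\EE\big[g_1S_{t_1}g_2\cdots S_{t_{k-1}}g_k\mathbf 1\big].
\]
The terms with $t_1+\dots+t_{k-1}\ge R$ contribute at most $2^k\rho^R\sum2^{-t_1-\dots-t_{k-1}}\le4^k\rho^R$. Let $R$ be the least integer for which this is at most $\gamma$, and discard those terms.

Expand the differences in the remaining terms. This gives at most $(2R)^k$ expressions $\pm\EE\prod_jg_j(\sigma_j)$. In each of them, $\sigma_1,\dots,\sigma_k$ are the positions at specified times of a walk with uniform starting point and at most $R+k$ steps. Let $\omega$ be the corresponding signed sum of the distributions of $(\sigma_1,\dots,\sigma_k)$. Then $|\omega|\le(2R)^k$ and $\#\supp(\omega)\le(2R)^k2^sd^{R+k}$. The claim follows from $R\le C\log(2/\gamma)$ and $d^R\le C\gamma^{-2-\theta/2}$.
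\end{proof}

\noindent\textit{Proof of Theorem~\ref{theo:main}.}
Let $A\ge5$ and $k\ge2$ be integers, to be chosen in terms of $\theta$. Put
\[
p=p_1\otimes\dots\otimes p_q,\qquad\alpha=\frac{6}{A-4},\qquad\delta=\frac{\epsilon^{1/k}}{4q}.
\]
In this proof, $\lesssim$ denotes an inequality up to a factor $(qn)^C$ with $C=C(A,k,\theta)$.

Let $Q$ be the least number allowed in Proposition~\ref{prop:core} with $Q\ge qn\,\delta^{-1/(A-4)}$. Each allowed number is the sixth power of the preceding one, so $Q\lesssim\epsilon^{-\alpha/k}$. Keep the first $q$ coordinates of the list given by that proposition. To the $i$-th coordinate apply a map $[Q^{8A}]\to[n]$ under which the uniform measure goes to a vector within $nQ^{-8A}$ of $p_i$ in the $\ell^1$ norm. We obtain a list $\nu'$ on $[n]^q$ with height $H=Q^3$ and $s$ bits, where $2^s\le Q^{c_0A^2}$, and
\[
\pn{\nu'-p}\le Q^{3-A}+qnQ^{-8A}\le Q^{4-A}\le\delta .
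\]
By Lemma~\ref{lemma:correct}, $\pn{T_k\nu'-p}\le\epsilon/2$.

Let $\gamma=\epsilon/(2(3qH)^k)$. Take $\omega$ from Lemma~\ref{lemma:walk}, with $\theta/4$ in place of $\theta$, after increasing $s$ by a constant if necessary. In every term of $T_k\nu'$, replace the uniform measure on $\Omega_s^k$ by $\omega$, and call the sum $\nu$. There are at most $(3q)^k$ terms, so \eqref{eq:replace} gives $\pn{\nu-p}\le\epsilon$.

We have $H^k\lesssim\epsilon^{-3\alpha}$ and $1/\gamma\lesssim\epsilon^{-1-3\alpha}$. Each factor $p_i$ has at most $n$ nodes. Therefore
\begin{align*}
\#\supp(\nu)&\le(3qn)^k\,\#\supp(\omega)\lesssim\epsilon^{-c_0A^2\alpha/k-(1+3\alpha)(2+\theta/4)},\\
|\nu|&\le(3qH)^k|\omega|\lesssim\epsilon^{-3\alpha-(1+3\alpha)\theta/4}.
\end{align*}
Choosing first $A$ and then $k$ sufficiently large proves \eqref{eq:main}. Every step takes polynomial time.

Finally, $w\mapsto G(w,x)\overline{G(w,y)}$ is a product test on the grid. So \eqref{eq:prod}, \eqref{eq:univariate} and \eqref{eq:main} give $|K(x,y)-K(\nu;x,y)|\le2\epsilon$. The matrices $\KK$ and $\widehat\KK$ are Hermitian, and their difference has Frobenius norm at most $2M\epsilon$. The Hoffman--Wielandt inequality gives \eqref{eq:eig}. If $\Delta\lambda\ge2M\epsilon$, then $\pm(\widehat\KK-\KK)\ll\Delta\lambda\II\ll\Delta(\KK+\lambda\II)$, which is \eqref{eq:goal}.
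\qed

\medskip
The last paragraph uses only the uniform error of the kernel, so its conclusions also apply to the formulas in the next two sections. We note one consequence outside kernel methods, which solves the signed version of the problem in \cite{EGLNV}.

\begin{cor}
For $q\ge2$ and $\epsilon\in(0,1/2)$, one can construct deterministically, in time polynomial in $q/\epsilon$, a signed measure $\nu$ on $(q/\epsilon)^{O(1)}$ points of $[0,1]^q$ such that $|\nu(B)-\operatorname{vol}(B)|\le\epsilon$ for every axis-parallel box $B\subset[0,1]^q$.
\end{cor}
\begin{proof}
The midpoint rule with $n=\lceil2q/\epsilon\rceil$ nodes gives the length of every interval within $1/n$. The indicator function of a box is a product test. Use \eqref{eq:prod}, and Theorem~\ref{theo:main} with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\section{Fourier features}\label{sec:fourier}
\subsection{Approximation estimates}
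The feature map $G(w,x)=e^{iw\cdot x}$ is factored. Hence Theorem~\ref{theo:main} applies to every shift-invariant kernel whose spectral measure is a product of probability measures, once univariate rules are given. We work out the case in which $\mu^*$ is the standard normal distribution on $\RR^q$, so that $K(x,y)=e^{-|x-y|^2/2}$.

\begin{theorem}\label{theo:gauss}
For every $\theta>0$ there is a constant $C$ with the following property. Let $q\ge2$, $\tau>0$ and $\epsilon\in(0,1/2)$. For each of the bounds
\[
\text{\rm(a)}\quad N\le\big(q(1+\tau)\big)^C\epsilon^{-2-\theta},\qquad\qquad
\text{\rm(b)}\quad N\le q^{1+\theta}\Big(\frac{\log(2+\tau)}{\epsilon}\Big)^C,
\]
one can construct deterministically, in time polynomial in $q$, $\tau$ and $1/\epsilon$, a signed measure $\nu$ with $N$ nodes such that
\[
\Big|e^{-|x-y|^2/2}-\int e^{iw\cdot(x-y)}d\nu(w)\Big|\le\epsilon,\qquad x,y\in[-\tau,\tau]^q .
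\]
In case {\rm(a)} the nodes belong to a tensor Gauss--Hermite grid and are specified by their indices.
\end{theorem}

\begin{proof}[Proof of {\rm(a)}]
The $n$-point Gauss rule for the standard normal distribution is exact in degrees below $2n$. Its moment of order $2n$ is at most the true moment $(2n-1)!!$. By Taylor's formula, its error on $w\mapsto e^{itw}$, for $|t|\le2\tau$, is at most
\[
2\,\frac{(2\tau)^{2n}(2n-1)!!}{(2n)!}=2\,\frac{(2\tau^2)^n}{n!}\le2\Big(\frac{2e\tau^2}{n}\Big)^n .
\]
For $n=\lceil\max(11\tau^2,\log_2(8q/\epsilon))\rceil$ this is at most $\epsilon/(4q)$. Rounding the weights to a rational probability vector gives $(\epsilon/2)$-accurate rules. Now apply Theorem~\ref{theo:main} with $\epsilon/2$ and $\theta/2$, and absorb the power of $\log(1/\epsilon)$ in $\epsilon^{-\theta/2}$.
\end{proof}

\subsection{A nearly linear number of nodes}
For part (b) we use the rotation invariance of $\mu^*$ to pass to a much smaller dimension. The next lemma is essentially due to Indyk \cite{Indyk}. We include a proof because we need its dependence on the error. It uses two known constructions.

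First, in dimension $4^j$ there are $4^j/2$ explicit orthonormal bases with rational entries such that vectors from different bases have inner product $\pm2^{-j}$ \cite{CCKS}. Second, by \cite[Theorem~1.5]{GUV}, for $1\le j\le t$ and $\gamma\in(0,1/2)$ there is a polynomial time computable map
\[
\mathsf{Ext}:\Omega_t\times[S]\to\Omega_{\lfloor j/2\rfloor},\qquad S\le(t/\gamma)^{O(1)}\text{ a power of }2,
\]
with the following property. If no value of the random variable $X$ has probability above $2^{-j}$, and $Y$ is uniform and independent of $X$, then $\mathsf{Ext}(X,Y)$ is within statistical distance $\gamma$ of uniform. Statistical distance means half the $\ell^1$ distance.

\begin{lemma}\label{lemma:split}
Fix $\theta>0$. For $q\ge2$ and $\gamma\in(0,1/2)$, one can construct in time polynomial in $q/\gamma$ rational $m\times q$ matrices $U_1,\dots,U_B$, with $m\le q^\theta\gamma^{-C}$, $B\le q^{1+\theta}\gamma^{-C}$ and $C=C(\theta)$, such that
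\begin{equation}\label{eq:split}
\frac1B\sum_{z=1}^B\big||U_zx|^2-|x|^2\big|\le\gamma|x|^2,\qquad x\in\RR^q .
\end{equation}
\end{lemma}
\begin{proof}
We first obtain \eqref{eq:split} with $7\gamma$ in place of $\gamma$, with $B\le2q^{1/4}$ and with $m\le q^{3/4}\Lambda$. Here $\Lambda=(\log(2q)/\gamma)^{C_1}$ for an absolute constant $C_1$.

Embed $\RR^q$ in $\RR^{4^j}$, where $q\le4^j<4q$, and let $T\ge4$ be a power of $2$ in $[1/\gamma,2/\gamma]$. If $T>4^j/2$, then $q\le4/\gamma$ and the identity matrix will do. Otherwise let $v_i$ run through the vectors of $T$ of the bases above. For $|x|=1$, the numbers $\pi_i=(v_i\cdot x)^2/T$ form a probability vector.

The Gram matrix of any $2^j$ of the $v_i$ has norm at most $2$. So the largest $2^j$ of the $\pi_i$ sum to at most $2/T$, and each of the others is at most $2^{1-j}/T$. Removing the largest ones and normalizing shows that $\pi$ is within statistical distance $2\gamma$ of a distribution bounded by $2^{-j}$.

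Let $B=2^{\lfloor j/2\rfloor}$. Give $U_z$ one row $\sqrt{B/(ST)}\,v_i$ for each pair $(i,y)$ with $\mathsf{Ext}(i,y)=z$. Doubling $S$ if necessary makes the square root rational. The number $|U_zx|^2/B$ is the probability that $\mathsf{Ext}(X,Y)=z$ when $X$ has distribution $\pi$. Hence the left-hand side of \eqref{eq:split} is at most $6\gamma$. At most $\gamma B$ matrices have more than $4^jTS/(\gamma B)$ rows. Replace these by zero, and pad the others with zero rows. This proves the first claim.

Now compose this construction $I$ times, where $(3/4)^I\le\theta/2$, taking all products of matrices. Stop earlier if the dimension is at most $\Lambda^4$. The dimension never increases, and after $i$ steps it is at most $q^{(3/4)^i}\Lambda^4$. The number of products is therefore at most $q(2\Lambda)^I$. By the triangle inequality, \eqref{eq:split} holds with the constant $(1+7\gamma)^I-1$. It remains to divide $\gamma$ by a constant and to absorb the powers of $\log(2q)$.
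\end{proof}

Given a measure $\nu_0$ on $\RR^m$, let $\nu$ be the average over $z$ of its images under the transposes of the $U_z$. Then $\#\supp(\nu)\le B\,\#\supp(\nu_0)$. For every feature map that depends only on $w\cdot x$,
\begin{equation}\label{eq:lift}
K(\nu;x,y)=\frac1B\sum_{z=1}^BK(\nu_0;U_zx,U_zy).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:gauss}{\rm(b)}]
Let $\gamma=\epsilon/9$ and $R=4(1+\tau)\sqrt q$. Apply Lemma~\ref{lemma:split} with a small exponent $\theta'$; we may assume that $m\ge2$.

We need a univariate probability rule whose Fourier transform is within $\gamma/m$ of $e^{-t^2/2}$ on $[-R,R]$. Truncating and rounding the normal distribution gives a rational rule with error $\gamma/(3m)$. The number and the size of its nodes are polynomial in $Rm/\gamma$. For probability measures on these nodes, it therefore suffices to control the Fourier transform on a grid of polynomially many values of $t$. Hoeffding's inequality, derandomized by the method of conditional probabilities \cite{Raghavan}, selects in polynomial time an equally weighted rule of the required accuracy with $n=O((m/\gamma)^2\log(Rm/\gamma))$ nodes.

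Apply Theorem~\ref{theo:main}, with $\theta=1$ and error $\gamma$, to $m$ copies of this rule. We get a measure $\nu_0$ with $(mn/\gamma)^{O(1)}$ nodes, where the exponent is absolute. Its Fourier transform is within $2\gamma$ of $e^{-|\xi|^2/2}$ for $|\xi|\le R$, and has modulus at most $1+\gamma$ everywhere. Define $\nu$ as in \eqref{eq:lift}.

Let $v=x-y$ and $t_z=|U_zv|^2/|v|^2$, with $t_z=1$ if $v=0$. If $|t_z-1|\le1/2$, then $|U_zv|\le R$, and $|e^{-t_zu}-e^{-u}|\le|t_z-1|$ for all $u\ge0$. So the $z$-th term in \eqref{eq:lift} is within $2\gamma+|t_z-1|$ of $K(x,y)$. By \eqref{eq:split}, the other indices form a fraction at most $2\gamma$, and each of their terms has error at most $3$. The total error is at most $2\gamma+\gamma+6\gamma=\epsilon$. The number of nodes satisfies (b) when $\theta'$ is a sufficiently small multiple of $\theta$.
\end{proof}

\subsection{Optimality of the exponents}
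Alon \cite{AlonRank} proved the following rank bound. If a real $M\times M$ matrix has diagonal entries of modulus at least $1/2$, and other entries of modulus at most $\alpha\in[1/(2\sqrt M),1/4)$, then its rank is at least a constant times $\log M/(\alpha^2\log(1/\alpha))$. Its use for Gaussian features is known; see, for example, \cite{MSW}. We record the form that we need.

\begin{prop}\label{prop:lower}
Let $c_\tau=\min(\tau^2/2,1/16)$ and $e^{-c_\tau q}\le\epsilon<1/8$. Suppose that maps $\phi,\psi:[-\tau,\tau]^q\to\CC^N$ satisfy $|\langle\phi(x),\psi(y)\rangle-e^{-|x-y|^2/2}|\le\epsilon$ for all $x,y$. Then $N\ge c\,q/(\epsilon^2\log(1/\epsilon))$, where $c>0$ is an absolute constant.
\end{prop}
\begin{proof}
A Hamming ball of radius $q/4$ contains a fraction at most $e^{-q/8}$ of the vertices of the cube. So we can choose greedily $M\ge e^{q/8}$ vertices that differ pairwise in at least $q/4$ coordinates. Their mutual kernel values are at most $e^{-\tau^2q/2}\le\epsilon$. The real part of the matrix $[\langle\phi(x_k),\psi(x_j)\rangle]$ has rank at most $2N$. Apply the rank bound with $\alpha=2\epsilon$.
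\end{proof}

Taking $q=\lceil c_\tau^{-1}\log(1/\epsilon)\rceil$ excludes every bound $O(q^C\epsilon^{-\beta})$ with $\beta<2$. Fixing $\epsilon$ excludes every power of $q$ below $1$. These statements concern the uniform error. We do not claim optimality for the weaker condition \eqref{eq:goal}.

\section{Arc-cosine and other neural kernels on the unit sphere}\label{sec:sphere}
\subsection{Definitions}
Let $\mathcal G$ consist of the step function $\mathbf 1_{t>0}$ and all real $1$-Lipschitz functions $g$ with $|g(0)|\le1$. For $g\in\mathcal G$, put
\[
K_g(x,y)=\int g(w\cdot x)\,g(w\cdot y)\,d\mu^*(w),
\]
where $\mu^*$ is the standard normal distribution in the dimension of $x$ and $y$. The arc-cosine kernels of orders $0$ and $1$ \cite{CS} are $2K_g$, with $g$ the step function and the ReLU respectively. The activation $t/(1+e^{-t})$ considered in \cite{CLM} belongs to $\mathcal G$ after division by $2$.

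\subsection{Quadrature formulas}
These features are not factored. We show that on a grid they are combinations of product tests with polynomially bounded coefficients.

\begin{theorem}\label{theo:neural}
For every $\theta>0$ there is a constant $C$ with the following property. For $q\ge2$ and $\epsilon\in(0,1/2)$, one can construct deterministically, in time polynomial in $q/\epsilon$, a signed measure $\nu$ on at most $q^{1+\theta}\epsilon^{-C}$ points of $\RR^q$ such that
\[
|K_g(x,y)-K_g(\nu;x,y)|\le\epsilon\qquad\text{for all }g\in\mathcal G\text{ and all }x,y\in\mathbb S^{q-1}.
\]
\end{theorem}
\begin{proof}
We begin with a continuity estimate. Let $X$ be standard normal and $\EE|X-X'|^2\le e$. The step function takes different values at $X$ and $X'$ only if $|X|\le e^{1/3}$ or $|X-X'|>e^{1/3}$, and this has probability at most $2e^{1/3}$. Hence every $g\in\mathcal G$ satisfies $\|g(X)-g(X')\|_{L^2}\le2e^{1/6}+e^{1/2}$, and also $\|g(X)\|_{L^2}\le2$. For two such pairs, with any joint distribution, it follows that
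\begin{equation}\label{eq:couple}
\big|\EE\,g_1(X_1)g_2(X_2)-\EE\,g_1(X_1')g_2(X_2')\big|\le C(e^{1/6}+e),\qquad g_1,g_2\in\mathcal G .
\end{equation}

\emph{A formula of polynomial size in dimension $m$.}
Let $\gamma\in(0,1/2)$ and let $L\ge2$ be an integer. Round each coordinate of a standard normal vector $W\in\RR^m$ to the nearest point of $L^{-1}\ZZ\cap[-L,L]$. The resulting vector $W'$ has a product distribution $p$ on a grid with $n=2L^2+1$ points in each coordinate, and $\EE|W-W'|^2\le Cm/L^2$. By \eqref{eq:couple}, we can choose $L=(m/\gamma)^{O(1)}$ so that $p$ integrates every function
\begin{equation}\label{eq:tests}
w\mapsto g_1(w\cdot x)g_2(w\cdot y),\qquad g_1,g_2\in\mathcal G,\quad|x|=|y|=1,
\end{equation}
with error at most $\gamma/2$.

Consider the subset of the grid on which $w\cdot x>t$. Impose on $(a,b)\in\RR^m\times\RR$ the inequalities $a\cdot Lw-b\ge1$ on this subset and $a\cdot Lw-b\le0$ on its complement. The system is feasible, and its coefficients are integers bounded by $n$. By Cramer's rule, it has an integer solution with entries bounded by $(m+1)!\,n^{m+1}$. Thus, for an integer $P$ with $\log P\le Cm\log(mn)$, the subset is defined by the condition that $a\cdot Lw-b$ lies in an interval of $\ZZ/P\ZZ$.

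The Fourier coefficients of such an interval have absolute sum $O(\log P)$, and each character of $a\cdot Lw-b$ is a product test. So the indicator of $w\cdot x>t$ is a combination of product tests whose coefficients have absolute sum at most $\Lambda=Cm\log(mn)$. This representation is used only in the analysis.

For Lipschitz $g\in\mathcal G$ and $S=L\sqrt m$, we have on the grid
\[
g(w\cdot x)=g(-S)+\int_{-S}^Sg'(t)\,\mathbf 1_{w\cdot x>t}\,dt .
\]
Products of product tests are product tests. Hence, for any signed measure $\nu_0$ on the grid, the integral of a function \eqref{eq:tests} against $\nu_0-p$ has modulus at most $(1+3S)^2\Lambda^2\pn{\nu_0-p}$.

Apply Theorem~\ref{theo:main}, with $\theta=1$, to a sufficiently close rational approximation of $p$. It gives a measure $\nu_0$ with $(m/\gamma)^{O(1)}$ nodes, where the exponent is absolute, which integrates all the functions \eqref{eq:tests} within $\gamma$ of their Gaussian means. For $g\in\mathcal G$ and any $x\in\RR^m$, the function $t\mapsto g(|x|t)/(1+|x|)$ is a member of $\mathcal G$ times a number in $[0,1]$. Consequently,
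\begin{equation}\label{eq:inner}
|K_g(\nu_0;x,y)-K_g(x,y)|\le\gamma(1+|x|)(1+|y|),\qquad x,y\in\RR^m .
\end{equation}

\emph{Passage to dimension $q$.}
Take $m$ and the matrices $U_z$ from Lemma~\ref{lemma:split}, with a small exponent $\theta'$, and define $\nu$ as in \eqref{eq:lift}. Let $|x|=|y|=1$. By \eqref{eq:inner}, \eqref{eq:split} and the Cauchy--Schwarz inequality, $K_g(\nu;x,y)$ is within $6\gamma$ of the average of $K_g(U_zx,U_zy)$.

Let $\Sigma$ and $\Sigma_z$ be the $2\times2$ Gram matrices of $(x,y)$ and $(U_zx,U_zy)$. Applying \eqref{eq:split} to $x$, $y$ and $x+y$ shows that the average of $e_z=\|\Sigma_z-\Sigma\|$ is at most $C\gamma$. Realize the two Gaussian pairs as $\Sigma^{1/2}Z$ and $\Sigma_z^{1/2}Z$, with the same standard normal $Z\in\RR^2$. Since $\|\Sigma_z^{1/2}-\Sigma^{1/2}\|^2\le e_z$, the estimate \eqref{eq:couple} gives
\[
|K_g(U_zx,U_zy)-K_g(x,y)|\le C(e_z^{1/6}+e_z).
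\]
By Jensen's inequality, the total error is at most $C\gamma^{1/6}$. Take $\gamma$ to be a small multiple of $\epsilon^6$, and $\theta'$ a small multiple of $\theta$.
\end{proof}

For the arc-cosine kernel of order $\ell\in\{0,1\}$, we may move each node $w\ne0$ to $w/|w|$, multiply its weight by $|w|^{2\ell}$, and delete any node at the origin. This gives a formula supported on the sphere, as in \cite{CLM}. At least $q$ nodes are necessary when $\epsilon<1/2$. Indeed, a unit vector $x$ orthogonal to all the nodes has $K_g(\nu;x,x)=0$, whereas $K_g(x,x)=1/2$.

\section{Conclusion}
The factored form of a tensor product feature map allows the number of features itself to be made polynomial in the dimension, deterministically and before any data are seen. For the Gaussian kernel, the resulting formulas match the Monte Carlo exponent either in the accuracy or in the dimension, up to an arbitrarily small loss. A nearly linear number of nodes also suffices for non-smooth neural features on the sphere.

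Because the weights are signed, $\widehat\KK$ need not be positive semi-definite, although $\widehat\KK+\lambda\II$ is positive definite whenever \eqref{eq:goal} holds with $\Delta<1$. We leave open whether polynomial size can be reached constructively with positive weights, and whether one explicit formula can attain both optimal exponents.

\end{document}
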